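\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sign}{sign}

\title{Emulating Randomly Initialized Gradient Methods from a Shared Reward,
at a Cost Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that receive a common reward can estimate the gradient of its
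long-term average without communicating, but the time this takes grows
linearly with the number of agents. We show that they can nevertheless
\emph{run gradient methods} at a cost that does not depend on their number.
The setting is one sample path of a partially observable Markov decision
process with bounded rewards, a known mixing time bound $\tau$ valid for all
parameters, and a known bound $B$ on each agent's first- and second-order
likelihood ratios. Consider any first-order method that starts from a Gaussian
vector with standard deviation $\rho$ per coordinate and combines its gradients
with bounded coefficients. The agents can approximate the method's output,
allowing gradient errors that are small in the Euclidean norm of the whole
parameter space, in a time independent of the numbers of agents, parameters
and states. The starting point of the emulated run has exactly the prescribed
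distribution, but its value is never revealed. For $n$ steps of gradient ascent
at accuracy $\delta$, the time is
$O\bigl(n^2[(B\rho)^{-2}+\tau\delta^{-2}]\log^2(2/\delta)\bigr)$. For small
$\delta$ and $\rho$ and sufficiently many agents, we prove that this is optimal
up to the logarithmic factor, even among centralized algorithms that see the
state.
\end{abstract}

\section{Introduction}

Large parameterized systems are usually trained by drawing their parameters at
random and then following the gradient of a performance measure. When there is
a differentiable model, backpropagation supplies the gradient. When there is
none, as for a team of controllers in an unknown environment or a network of
neurons that receive only a broadcast reward, the gradient has to be inferred
from the correlation between each component's random choices and the reward.

This second route appears to scale badly. A gradient has at least one
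coordinate for each of $N$ agents, while a binary reward carries one bit. An
accurate estimate of one gradient therefore needs on the order of $N$ rewards.
It is natural to conclude that learning from a shared reward must be about $N$
times slower than learning from exact gradients.

In this paper we show that the conclusion does not follow. A learner has to
produce the \emph{result} of a randomly initialized gradient method, and it can
do so without ever knowing the gradients or the initial point. We arrange for
almost all of the estimation error to be white Gaussian noise, and we let that
noise serve as part of the random initialization. What remains of the error has
a size that does not depend on $N$. We first review the background, and then
state the results in Section~\ref{sec:us}.

\subsection{A Brief History of Learning from a Shared Reward}

Likelihood-ratio gradient estimates were developed for simulation by
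\citet{glynn90}, among others, and for networks of stochastic units by
\citet{williams92}. The GPOMDP algorithm of \citet{bb01} applies them to the
average reward of a partially observable Markov decision process (POMDP), using
one sample path and no recurrent state. A companion paper feeds the estimates
to stochastic gradient and conjugate-gradient procedures \citep{bbw01}.

Our starting point is Section~7.1 of \citet{bb01}. It observes that GPOMDP
splits into independent computations when several agents share a reward; see
also \citet{peshkin00}, and \citet{bb99} for the resulting model of synaptic
learning. That observation leaves open how the learning time depends on the
number of agents.

\subsubsection{Bounds that Grow with the Dimension}

\citet{werfel05} computed the slowdown of perturbation learning in linear
networks and found it proportional to the number of perturbed quantities.
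\citet{kuba21} studied how the variance of policy gradients grows with the
number of agents. Sample bounds for cooperative and potential Markov games that
are polynomial in this number were proved by \citet{leonardos21},
\citet{song21} and \citet{ding22}. In derivative-free optimization, a factor of
the dimension appears in both upper and lower bounds
\citep{nesterov17,duchi15}.

\subsubsection{Bounds that Use Additional Structure}

The dimension can be replaced by the trace norm of the Hessian, or by a related
effective rank \citep{yue23,malladi23,trace26}. These are the closest results to
ours. They apply when isotropic noise in the parameters does little harm. Our
assumptions allow a trace norm of order $\sqrt N$, and
Appendix~\ref{app:example} shows that the noise in one ordinary update can
then destroy the policy. \citet{yang26} obtain a bound independent of $N$ by
adding a guidance term that lowers the variance of the estimate. Our agents
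receive only their own observations and the reward, and in that setting the
error of gradient estimation cannot be made independent of $N$
(Theorem~\ref{thm:lower}).

\subsection{Our Contribution}\label{sec:us}

We assume bounded rewards, a bound $B$ on each agent's likelihood ratios of
first and second order, and a bound $\tau$ on the mixing time for all
parameters. The agents know $B$ and $\tau$. They share a clock and the reward,
and do not communicate. Put
\begin{equation}\label{eq:C}
C(\rho,\delta):=\frac1{B^2\rho^2}+\frac{\tau}{\delta^2}.
\end{equation}
Here $\rho$ is the standard deviation of each coordinate of the Gaussian
initialization. The accuracy $\delta$ is the permitted Euclidean error in each
gradient, as a fraction of the a priori bound $4B\sqrt\tau$ on its norm.

\begin{enumerate}
\item The agents can emulate every first-order method that makes $n$ queries
and combines its gradients with coefficients of total size at most $A\ge n$,
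in the sense of Definition~\ref{def:method}. Up to logarithms this takes
$O(nA^2C(\rho,\delta))$ time steps (Theorem~\ref{thm:general}). The method may
be adaptive and may use random directions.

\item They can emulate $n$ steps of gradient ascent in
$O(n^2C(\rho,\delta)\log^2(2/\delta))$ time steps, storing four numbers per
parameter (Theorem~\ref{thm:ascent}). Estimating each gradient to the same
accuracy in the usual way takes on the order of $nN\tau/\delta^2$ steps. Thus,
unless $\rho$ is very small, the number of agents is replaced by the number of
gradient steps.

\item Every algorithm needs
$\Omega(n^2\min\{(B\rho)^{-2},\tau N\})$ steps for the latter task, provided
$\delta$ is a small multiple of $1/n$ or less, $B^2\tau\rho^2\le1$,
$\tau\ge30$ and $N\ge4$ (Theorem~\ref{thm:lower}). So the first term of
\eqref{eq:C} is unavoidable, and without a random start the dependence on $N$
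returns.
\end{enumerate}

Because these results concern the run of the method itself, any guarantee for
the method that tolerates small errors is inherited by the agents. This
includes guarantees of global optimality (Corollary~\ref{cor:global}).

Two limitations should be kept in mind. First, the initial point of the
emulated run is a Gaussian vector that nobody observes; it cannot be specified
beforehand. Second, $n$ gradient steps cover a Euclidean distance of order at
most $n/(B\sqrt\tau)$. If a task requires every agent to move a constant
distance, then $n$ grows with $N$, and so does our cost.

The proofs use the transportation inequality of \citet{talagrand96} and the
Gaussian Poincar\'e inequality. Revealing a Gaussian vector gradually while
adding a drift is familiar from F\"ollmer's construction
\citep[see][]{lehec13}. Shrinking a Gaussian perturbation during optimization
is familiar from homotopy methods \citep{iwakiri22}, and analyzing an
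unobserved sequence of iterates from \citet{mania17}.

\section{The Multi-Agent Learning Problem}\label{sec:problem}

There are $N$ agents and a finite set of states. Agent $i$ has finite sets of
observations and controls, and a parameter $\theta^i\in\R^{K_i}$. We write
$\theta=(\theta^1,\dots,\theta^N)\in\R^K$.

At time $t$ the agents act in order. Agent $i$ receives an observation $Y_t^i$,
whose distribution is a fixed function of the state $X_t$ and of the
observations and controls of agents $1,\dots,i-1$ at that time. It selects the
control $U_t^i=u$ with probability $\mu^i_u(\theta^i,Y_t^i)>0$. The
distribution of $X_{t+1}$ is a fixed function of $X_t$ and of all these
observations and controls. Every agent then sees the reward $r(X_{t+1})$. This
covers agents that act simultaneously, and also feedforward networks of
stochastic units of any depth.

For fixed $\theta$, the states form a Markov chain with transition matrix
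$P(\theta)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\rms(V):=(\E\|V\|^2)^{1/2}$.

\begin{assumption}\label{ass:r}
$|r(x)|\le1$ for every state $x$.
\end{assumption}

\begin{assumption}\label{ass:mu}
Each $\mu^i_u(\cdot,y)$ is twice continuously differentiable, and for all
$i,u,y,\theta^i$,
\[
\frac{\|\nabla\mu^i_u(\theta^i,y)\|}{\mu^i_u(\theta^i,y)}\le B,\qquad
\frac{\|\nabla^2\mu^i_u(\theta^i,y)\|_F}{\mu^i_u(\theta^i,y)}\le B^2 .
\]
\end{assumption}

\begin{assumption}\label{ass:mix}
There is an integer $\tau\ge1$ such that, for every $\theta$, any two rows of
$P(\theta)^\tau$ are within total variation distance $1/2$.
\end{assumption}

Assumption~\ref{ass:mu} concerns one agent at a time. It holds, for example,
for logistic units whose input vectors have norm at most $B$. The likelihood
ratio of the whole team can have norm of order $B\sqrt N$.

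By Assumption~\ref{ass:mix} there is a unique stationary distribution
$\pi(\theta)$, and the average reward is $\eta(\theta)=\pi(\theta)^\top r$. Set
\[
G:=4B\sqrt\tau,\qquad L:=3G^2=48B^2\tau .
\]
We shall see that these constants bound the gradient and the Hessian of $\eta$,
so that $1/L$ is the usual step size.

\begin{definition}\label{def:method}
A \emph{first-order method} with $n$ queries, budget $A$ and width $\rho$
consists of a centre $\theta_*\in\R^K$ and measurable rules which, for
$k=0,\dots,n$, compute from real numbers $v_0,\dots,v_{k-1}$ two vectors
$c_k\in\R^{n+1}$ and $a_k\in\R^k$ with
\[
1\le\|c_k\|\le2,\qquad \|a_k\|_1\le A .
\]
A \emph{$\delta$-accurate run} of the method is a family of random variables
$(\xi_l,w_k,g_k,v_k)$ in which $\xi_0,\dots,\xi_n$ are independent
$\Nor(0,I_K)$ vectors,
\begin{equation}\label{eq:method}
w_k=\theta_*+\rho\sum_{l=0}^n c_{kl}\,\xi_l+\frac1L\sum_{j<k}a_{kj}\,g_j
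\qquad(0\le k\le n),
\end{equation}
and
\begin{equation}\label{eq:accurate}
\rms\bigl(g_k-\nabla\eta(w_k)\bigr)\le\delta G,\qquad
\rms\bigl(v_k-\eta(w_k)\bigr)\le\delta\qquad(0\le k<n).
\end{equation}
An algorithm \emph{emulates} the method to accuracy $\delta$ if its output
$\hat\theta$ can be placed on one probability space with a $\delta$-accurate
run so that $\rms(\hat\theta-w_n)\le\delta G/L$.
\end{definition}

Taking $c_k=(1,0,\dots,0)$ and $a_{kj}=1$ gives \emph{gradient ascent}:
\begin{equation}\label{eq:ascent}
w_0\sim\Nor(\theta_*,\rho^2I_K),\qquad w_{k+1}=w_k+g_k/L .
\end{equation}
Other choices give momentum, line searches, random restarts and random
perturbations. Conjugate-gradient and quasi-Newton methods also use inner
products of gradients. These can be obtained from extra queries, since
$\frac La[\eta(w+ag/L)-\eta(w)]$ is within $a\|g\|^2/2$ of
$\langle\nabla\eta(w),g\rangle$ for $a>0$. Such methods are therefore covered
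as long as their coefficients stay within the budget.

The norms in \eqref{eq:accurate} are taken over all $K$ coordinates and are not
normalized by $K$. Throughout, the constants in $O(\cdot)$ are absolute.

\section{Bounding the Curvature of the Average Reward}

In this section we show that the Hessian of $\eta$ is bounded in Frobenius
norm, whatever the number of agents. Write $Q:=P(\theta)^\tau$. For a function
$f$ from states to a Euclidean space, let $\|f\|_\infty:=\max_x\|f(x)\|$. In
expressions such as $\nabla Q\,f$, only $Q$ is differentiated.

\begin{lemma}\label{lem:bessel}
Under Assumption~\ref{ass:mu}, for every state $x$ and vector-valued $f$,
\[
\|(\nabla Q\,f)(x)\|_F\le B\sqrt\tau\,\|f\|_\infty .
\]
For real-valued $f$, also $\|(\nabla^2Q\,f)(x)\|_F\le3B^2\tau\|f\|_\infty$.
\end{lemma}

\begin{proof}
Run the system for $\tau$ steps from $x$, and index the decisions by pairs
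$p=(t,i)$ in the order in which they are made. Let $S_p\in\R^K$ and
$H_p\in\R^{K\times K}$ be the ratios $\nabla\mu/\mu$ and $\nabla^2\mu/\mu$ for
decision $p$. They vanish outside the coordinates of agent $i$. Since
$\sum_u\mu^i_u=1$, both have mean zero given everything before the decision.
Hence for every $v\in\R^K$ and every initial segment $J$ of the decisions,
\begin{equation}\label{eq:bessel}
\E\Bigl\langle v,\sum_{p\in J}S_p\Bigr\rangle^2
=\sum_{p\in J}\E\langle v,S_p\rangle^2
\le\tau B^2\sum_i\|v^i\|^2=\tau B^2\|v\|^2 .
\end{equation}
For real $f$ we have $(\nabla Q\,f)(x)=\E[f(X_\tau)\sum_pS_p]$. By
\eqref{eq:bessel} and the Cauchy--Schwarz inequality, its squared norm is at
most $\tau B^2\,\E f(X_\tau)^2$. Summing over the components of a vector-valued
$f$ proves the first claim.

For the second claim,
\[
(\nabla^2Q\,f)(x)=\E\Bigl[f(X_\tau)\Bigl(\sum_pH_p+\sum_{p\ne p'}S_pS_{p'}^\top\Bigr)\Bigr].
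\]
Let $M$ be symmetric with $\|M\|_F=1$. Let $M_i$ be $M$ with all rows except
those of agent $i$ set to zero, and let $W_p:=\sum_{p'<p}S_{p'}$. The inner
product of $M$ with the matrix in parentheses is
\[
\sum_{p=(t,i)}\langle M_i,H_p\rangle+2\sum_{p=(t,i)}S_p^\top M_iW_p .
\]
Both sums have martingale differences as their terms. A term of the first has
second moment at most $B^4\|M_i\|_F^2$. Applying \eqref{eq:bessel} to each row
of $M_i$, a term of the second has second moment at most
$B^2\E\|M_iW_p\|^2\le\tau B^4\|M_i\|_F^2$. Since $\sum_i\|M_i\|_F^2=1$, the
whole expression has root mean square at most
$B^2\sqrt\tau+2B^2\tau\le3B^2\tau$. Now apply Cauchy--Schwarz and maximize over
$M$.
\end{proof}

\begin{proposition}\label{prop:curv}
Under Assumptions~\ref{ass:r}--\ref{ass:mix}, $\eta$ is twice continuously
differentiable, and for all $\theta$,
\[
\|\nabla\eta\|\le G,\qquad\|\nabla^2\eta\|_F\le L .
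\]
Moreover, for every state $x$ and integer $h\ge1$,
\begin{equation}\label{eq:bias}
\bigl\|\nabla[(Q^hr)(x)]-\nabla\eta\bigr\|\le(2h+1)2^{-h}G .
\end{equation}
\end{proposition}

\begin{proof}
The stationary distribution solves a nonsingular linear system whose
coefficients are twice continuously differentiable, so it is too.
Assumption~\ref{ass:mix} gives, also for vector-valued $f$,
\begin{equation}\label{eq:contract}
\|(Q^j-\one\pi^\top)f\|_\infty\le2^{1-j}\|f\|_\infty .
\end{equation}
Thus $D:=\sum_{j\ge0}(Q^j-\one\pi^\top)$ satisfies
$\|Df\|_\infty\le4\|f\|_\infty$ and $(I-Q)D=I-\one\pi^\top$. Differentiating
$\pi^\top Q=\pi^\top$ and multiplying by $D$ gives
$\nabla\pi^\top=\pi^\top\nabla Q\,D$. By Lemma~\ref{lem:bessel},
\begin{equation}\label{eq:gradpi}
\|\nabla\pi^\top f\|_F\le G\|f\|_\infty ,
\end{equation}
and $f=r$ gives the first bound. Differentiating twice in the same way,
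\[
\partial_a\partial_b\eta=\bigl(\partial_a\pi^\top\partial_bQ
+\partial_b\pi^\top\partial_aQ+\pi^\top\partial_a\partial_bQ\bigr)Dr .
\]
The $\R^K$-valued function $\nabla Q\,Dr$ has supremum norm at most $G$. So by
\eqref{eq:gradpi}, each of the first two terms defines a matrix of Frobenius
norm at most $G^2$. By Lemma~\ref{lem:bessel}, the third contributes at most
$12B^2\tau\le G^2$.

Finally let $u_j:=\nabla Q\,Q^jr$. Since $\nabla Q\,\one=0$, we have
$\|u_j\|_\infty\le2^{1-j}B\sqrt\tau$. Also
\[
\nabla[Q^hr]=\sum_{j<h}Q^{h-1-j}u_j,\qquad\nabla\eta=\sum_{j\ge0}\pi^\top u_j .
\]
By \eqref{eq:contract}, corresponding terms with $j<h$ differ by at most
$2^{3-h}B\sqrt\tau$. The terms with $j\ge h$ contribute at most
$2^{2-h}B\sqrt\tau$. Adding these proves \eqref{eq:bias}.
\end{proof}

We use the Frobenius bound through the following lemma. Its two points are at
distance about $\sqrt{2sK}$ from each other, yet for small $s$ their gradients
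nearly agree.

\begin{lemma}\label{lem:poincare}
Under Assumptions~\ref{ass:r}--\ref{ass:mix}, if $w$ and $w'$ are independent
with the same distribution $\Nor(x,sI_K)$, then
\[
\rms\bigl(\nabla\eta(w)-\nabla\eta(w')\bigr)\le L\sqrt{2s},\qquad
\rms\bigl(\eta(w)-\eta(w')\bigr)\le G\sqrt{2s}.
\]
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality \citep[Theorem~3.20]{blm13} states that
$\operatorname{Var}f(w)\le s\,\E\|\nabla f(w)\|^2$ for continuously
differentiable $f$. Apply it to each partial derivative of $\eta$ and sum, and
then apply it to $\eta$. In both cases use
$\E(f(w)-f(w'))^2=2\operatorname{Var}f(w)$.
\end{proof}

The lemma requires the two variances to be \emph{equal}. This is why we need
exact control of the distribution of the estimation noise.

\section{Estimating the Gradient up to White Noise}

We first replace each likelihood ratio by a Gaussian vector that has the same
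correlation with the rewards, up to the constant $b:=\sqrt{2\pi}\,B$.

Suppose agent $i$ has observed $y$ and selected $U$. Write
$S(u):=\nabla\mu^i_u(\theta^i,y)/\mu^i_u(\theta^i,y)$. The agent privately
draws a second control $U'$ from the same distribution, which it does not use,
and a vector $\gamma\sim\Nor(0,I_{K_i})$. With $V:=S(U)-S(U')$, let
\[
\chi(\gamma):=\frac{\|V\|}{2B}\sign\langle V,\gamma\rangle\in[-1,1].
\]
The agent's \emph{Gaussian score} $\psi$ is $\gamma$ with probability
$(1+\chi(\gamma))/2$, and $-\gamma$ otherwise.

\begin{lemma}\label{lem:score}
Given $y$, the vector $\psi$ has distribution $\Nor(0,I_{K_i})$, and
$\E[\psi\mid y,U]=S(U)/b$.
\end{lemma}

\begin{proof}
Since $\chi$ is odd, the density of $\psi$ given $(y,U,U')$, relative to the
standard Gaussian, is $1+\chi$. Exchanging $U$ and $U'$ changes the sign of
$\chi$, so this density averages to $1$. The conditional mean of $\psi$ is
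$\E[\gamma\chi(\gamma)\mid V]=\sqrt{2/\pi}\,V/(2B)=V/b$, and $S(U')$ has mean
zero.
\end{proof}

Multiplying a Gaussian vector by a binary reward changes it by a bounded
amount, in any dimension.

\begin{lemma}\label{lem:bit}
Let $z\sim\Nor(0,I_K)$, and let $R\in\{-1,1\}$ depend on $z$ in any way. Then
$Rz$ can be coupled with a vector $Z\sim\Nor(0,I_K)$ so that
$\E\|Rz-Z\|^2\le2$.
\end{lemma}

\begin{proof}
For a Borel set $E$, $\Pr(Rz\in E)\le\Pr(z\in E)+\Pr(-z\in E)$. So $Rz$ has
density at most $2$ relative to the standard Gaussian, and relative entropy at
most $\ln2$. By the inequality of \citet{talagrand96}, a distribution with
relative entropy $H$ can be coupled with the standard Gaussian with mean
squared distance at most $2H$.
\end{proof}

Algorithm~\ref{alg:est} is a truncated eligibility trace built from Gaussian
scores. It reduces each reward to one bit by comparing it with a threshold that
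all agents know in advance.

\begin{algo}[Gradient estimation with white noise]\label{alg:est}
\textbf{Given:} a parameter $\vartheta$, a noise level $\sigma>0$, a bias
tolerance $\zeta\in(0,G]$, and an arbitrary current state.
\begin{enumerate}
\item Let $h$ be the least positive integer with
$(2h+1)2^{-h}\le\zeta/(2G)$. Set $\ell=h\tau$ and
$m=\lceil\max\{b^2\ell/\sigma^2,\,2G/\zeta\}\rceil$.
\item For $j=1,\dots,m$, follow the policy $\vartheta$ for a block of $\ell$
steps. Let $z_j\in\R^K$ be $\ell^{-1/2}$ times the sum of the Gaussian scores
over the block, each agent supplying its own coordinates. Let $R_j=1$ if the
last reward of the block is at least $-1+(2j-1)/m$, and $R_j=-1$ otherwise.
\item Draw $Z^0\sim\Nor(0,I_K)$ and return
\[
\Delta=\frac{b\sqrt\ell}{m}\sum_{j=1}^mR_jz_j+\sqrt{\sigma^2-b^2\ell/m}\;Z^0 .
\]
\end{enumerate}
\end{algo}

Each agent computes its own coordinates of $\Delta$. We have
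$h=O(\log(2G/\zeta))$, and the number of time steps is
\begin{equation}\label{eq:cost}
m\ell\le\frac{2\pi B^2\tau^2h^2}{\sigma^2}+\frac{3G\tau h}{\zeta}.
\end{equation}

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{ass:r}--\ref{ass:mix} hold, and let $\F$ be the history
before a call of Algorithm~\ref{alg:est}, including the arguments of the call.
On an extension of the probability space,
\[
\Delta=\nabla\eta(\vartheta)+\sigma Z+e+\bar e,
\]
where $Z\sim\Nor(0,I_K)$ is independent of $\F$, and
\[
\E[e\mid\F]=0,\qquad\E[\|e\|^2\mid\F]\le2\sigma^2,\qquad\|\bar e\|\le\zeta .
\]
\end{theorem}

The term $\sigma Z$ has norm about $\sigma\sqrt K$, and it is the only term
that grows with the dimension. We do not claim that $Z$ is independent of $e$
or $\bar e$.

\begin{proof}
Let $\E_j$ denote expectation given the history before block $j$, and let $x_j$
be the state at that time. By Lemma~\ref{lem:score}, each Gaussian score is
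standard Gaussian given everything that precedes the corresponding decision.
Hence $z_j$ is conditionally $\Nor(0,I_K)$.

Write $R_j=r_j(X)$, where $X$ is the last state of the block and $r_j$ is the
thresholded reward function. The Gaussian scores do not affect the evolution of
the system within the block. So, given the states, observations and controls of
the block, the score of decision $p$ has mean $S_p/b$. It follows that
\begin{equation}\label{eq:mean}
b\sqrt\ell\;\E_j[R_jz_j]=\E_j\Bigl[R_j\sum_pS_p\Bigr]=\nabla[(Q^hr_j)(x_j)].
\end{equation}

After block $j$, apply Lemma~\ref{lem:bit} conditionally. Using additional
independent randomness, this gives $R_jz_j=Z^j+e_j$, where $Z^j$ is
conditionally standard Gaussian and $\E_j\|e_j\|^2\le2$. The couplings can be
chosen measurably \citep[Corollary~5.22]{villani09}. From now on we include
$Z^j$ in the history. It is never used by the agents, so including it does not
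alter the conditional law of the system's future.

The vectors $Z^0,\dots,Z^m$ are then independent standard Gaussians,
independent of $\F$. Define
\[
\sigma Z:=\frac{b\sqrt\ell}m\sum_{j=1}^mZ^j+\sqrt{\sigma^2-b^2\ell/m}\;Z^0,
\qquad
e:=\frac{b\sqrt\ell}m\sum_{j=1}^m(e_j-\E_je_j).
\]
Given $\F$, the vector $Z$ is standard Gaussian. The vector $e$ is a sum of
martingale differences, with conditional second moment at most
$2b^2\ell/m\le2\sigma^2$. Since $\E_je_j=\E_j[R_jz_j]$, equation
\eqref{eq:mean} shows that the remainder is
\[
\bar e=\frac1m\sum_{j=1}^m\Bigl(\nabla[(Q^hr_j)(x_j)]-\nabla\pi^\top r_j\Bigr)
+\nabla\pi^\top\Bigl(\frac1m\sum_{j=1}^mr_j-r\Bigr).
\]
The first term has norm at most $\zeta/2$, by \eqref{eq:bias} applied to each
$r_j$. The choice of thresholds gives $\|\frac1m\sum_jr_j-r\|_\infty\le1/m$. So
by \eqref{eq:gradpi}, the second term has norm at most $G/m\le\zeta/2$.
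\end{proof}

\section{Emulating Gradient Ascent}

Given $\rho>0$ and $\delta\in(0,1]$, we set aside the part
\begin{equation}\label{eq:s}
s:=\min\Bigl\{\rho^2,\ \Bigl(\frac{\delta G}{8L}\Bigr)^2\Bigr\}
\end{equation}
of the initial variance, to be supplied later by estimation noise. From the
definitions of $G$ and $L$,
\begin{equation}\label{eq:sC}
\frac{B^2\tau^2}{L^2s}\le\frac1{(48B\rho)^2}+\frac{4\tau}{\delta^2}\le4C(\rho,\delta).
\end{equation}
While some of this noise is still to come, the agents act with a temporary
perturbation that has exactly the missing variance.

\begin{algo}[Emulated gradient ascent]\label{alg:ascent}
\textbf{Given:} $\theta_*$, $\rho$, $\delta$ and $n$.
\begin{enumerate}
\item Draw $\theta_0\sim\Nor(\theta_*,(\rho^2-s)I_K)$.
\item For $k=0,\dots,n-1$:
\begin{enumerate}
\item draw $\vartheta_k\sim\Nor(\theta_k,\,s(1-k/n)I_K)$;
\item call Algorithm~\ref{alg:est} at $\vartheta_k$ with $\sigma=L\sqrt{s/n}$
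and $\zeta=\delta G/2$, obtaining $\Delta_k$;
\item set $\theta_{k+1}=\theta_k+\Delta_k/L$.
\end{enumerate}
\item Return $\theta_n$.
\end{enumerate}
\end{algo}

Between time steps, an agent keeps its own coordinates of $\theta_k$,
$\vartheta_k$, the trace and the running estimate.

\begin{theorem}\label{thm:ascent}
Let Assumptions~\ref{ass:r}--\ref{ass:mix} hold, and let $\rho>0$,
$\delta\in(0,1]$ and $n\ge1$. From any initial state,
Algorithm~\ref{alg:ascent} uses
\[
O\bigl(n^2\,C(\rho,\delta)\log^2(2/\delta)\bigr)
\]
time steps. Its output equals the last point $w_n$ of a $\delta$-accurate run
of gradient ascent \eqref{eq:ascent}. For each $k<n$, the parameter
$\vartheta_k$ with which the agents act has the same distribution as $w_k$.
\end{theorem}

\begin{proof}
The cost follows from \eqref{eq:cost} and \eqref{eq:sC}. Let $Z_k$ be the
Gaussian vector that Theorem~\ref{thm:est} provides for call $k$. Each $Z_k$ is
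independent of everything before that call, including $\vartheta_k$ and
$Z_0,\dots,Z_{k-1}$. Define
\[
w_k:=\theta_k+\sqrt{s/n}\,\sum_{j=k}^{n-1}Z_j,\qquad g_k:=\Delta_k-\sigma Z_k .
\]
Then $w_0\sim\Nor(\theta_*,\rho^2I_K)$ and $w_n=\theta_n$. Since
$\sigma/L=\sqrt{s/n}$, we also have $w_{k+1}=w_k+g_k/L$.

Condition on the history just before $\vartheta_k$ is drawn. The vectors
$\vartheta_k$ and $w_k$ are then independent, each with distribution
$\Nor(\theta_k,s(1-k/n)I_K)$. By Theorem~\ref{thm:est} and
Lemma~\ref{lem:poincare},
\begin{align*}
\rms\bigl(g_k-\nabla\eta(w_k)\bigr)
&\le\rms\bigl(g_k-\nabla\eta(\vartheta_k)\bigr)
+\rms\bigl(\nabla\eta(\vartheta_k)-\nabla\eta(w_k)\bigr)\\
&\le\sqrt2\,\sigma+\zeta+L\sqrt{2s}
\le\Bigl(\frac12+\frac{\sqrt2}4\Bigr)\delta G\le\delta G .
\end{align*}
Gradient ascent does not use values, so we may take $v_k=\eta(w_k)$.
\end{proof}

The agents therefore finish near the point that exact gradient ascent would
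reach.

\begin{corollary}\label{cor:track}
In Theorem~\ref{thm:ascent}, let $w_0^\circ=w_0$ and
$w^\circ_{k+1}=w^\circ_k+\nabla\eta(w^\circ_k)/L$. Then
$\rms(\theta_n-w_n^\circ)\le2^n\delta G/L$.
\end{corollary}

\begin{proof}
The map $w\mapsto w+\nabla\eta(w)/L$ is $2$-Lipschitz, so
$\rms(w_{k+1}-w^\circ_{k+1})\le2\rms(w_k-w^\circ_k)+\delta G/L$.
\end{proof}

The factor $2^n$ allows for instability of gradient ascent itself. Guarantees
about performance often avoid it. As an example, we use a
Polyak--\L{}ojasiewicz inequality on a ball around the random initialization.
This type of condition underlies convergence results for wide networks
\citep{liu22}. The target $\eta^*$ below may be the global optimum.

\begin{corollary}\label{cor:global}
Let Assumptions~\ref{ass:r}--\ref{ass:mix} hold, and let $\rho>0$,
$\eta^*\le1$, $\kappa\in(0,L]$ and $\epsilon,p\in(0,1)$. Suppose that with
probability at least $1-p$ over $w_0\sim\Nor(\theta_*,\rho^2I_K)$,
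\begin{equation}\label{eq:PL}
\|\nabla\eta(w)\|^2\ge2\kappa\bigl(\eta^*-\eta(w)\bigr)
\quad\text{whenever }\|w-w_0\|\le8/\sqrt\kappa .
\end{equation}
Run Algorithm~\ref{alg:ascent} with $n=\lceil(2L/\kappa)\ln(4/\epsilon)\rceil$
and $\delta^2=p\kappa\epsilon/(4nG^2)$. Then
$\eta(\theta_n)\ge\eta^*-\epsilon$ with probability at least $1-2p$. The number
of time steps is polynomial in $L/\kappa$, $\tau$, $1/(B\rho)$, $1/\epsilon$
and $1/p$, and does not otherwise depend on the system.
\end{corollary}

\begin{proof}
Write $d_k=g_k-\nabla\eta(w_k)$, $\Gamma_k=\|\nabla\eta(w_k)\|$ and
$D_k=\eta^*-\eta(w_k)\le2$. By Markov's inequality, with probability at least
$1-2p$ both \eqref{eq:PL} and $\sum_k\|d_k\|^2\le\kappa\epsilon/4$ hold. Work on
this event. Since $\nabla\eta$ is $L$-Lipschitz,
\begin{equation}\label{eq:gain}
D_k-D_{k+1}\ge(\Gamma_k^2-\|d_k\|^2)/(2L).
\end{equation}
Suppose that $w_k$ lies in the ball and $D_k>\epsilon/2$. Then
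$\Gamma_k^2\ge\kappa\epsilon\ge4\|d_k\|^2$, and so
\[
D_k-D_{k+1}\ge\frac{3\Gamma_k^2}{8L}\ge\frac{3\kappa}{4L}D_k,\qquad
\|w_{k+1}-w_k\|\le\frac{3\Gamma_k}{2L}.
\]
If also $D_{k+1}>\epsilon/2$, these inequalities and \eqref{eq:PL} give
\[
\sqrt{D_k}-\sqrt{D_{k+1}}\ge\frac{3\Gamma_k^2}{16L\sqrt{D_k}}
\ge\frac{\sqrt{2\kappa}}8\,\|w_{k+1}-w_k\| .
\]
Summing, and using $D_0\le2$, shows by induction that the run stays in the ball
until $D_k\le\epsilon/2$. The geometric decrease makes this happen for some
$k\le n$. By \eqref{eq:gain}, the remaining steps lose at most
$\kappa\epsilon/(8L)\le\epsilon/2$ in total.
\end{proof}

\section{Emulating General First-Order Methods}

A general method may change the weight of an old gradient after it has seen
later values. The noise in the old estimate is then correlated with its
coefficient, and the preceding argument fails. We remove the correlation by
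measuring the old gradients again \emph{after} the coefficients have been
chosen. Let $s$ be as in \eqref{eq:s}.

\begin{algo}[Emulation of a first-order method]\label{alg:general}
\textbf{Given:} a method as in Definition~\ref{def:method}, and $\delta$.
Draw independent $\xi'_0,\dots,\xi'_n\sim\Nor(0,I_K)$. For $k=0,\dots,n$:
\begin{enumerate}
\item Compute $c_k$ and $a_k$ from $v_0,\dots,v_{k-1}$, and put
$s_k=s\|c_k\|^2$.
\item For each $j<k$ with $a_{kj}\ne0$, call Algorithm~\ref{alg:est} at the
stored parameter $\vartheta_j$ with
\[
\sigma_{kj}^2=\frac{L^2s_k}{|a_{kj}|\,\|a_k\|_1},\qquad\zeta=\frac{\delta G}{4A},
\]
obtaining $\Delta_{kj}$. Put $V_k=\frac1L\sum_ja_{kj}\Delta_{kj}$. If there is
no such $j$, draw $V_k\sim\Nor(0,s_kI_K)$ instead.
\item Store $\vartheta_k=\theta_*+\sqrt{\rho^2-s}\,\sum_lc_{kl}\xi'_l+V_k$.
\item If $k=n$, return $\vartheta_n$. Otherwise follow $\vartheta_k$ for
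$\lceil64\tau/\delta^2\rceil$ steps, and let $v_k$ be the mean reward received.
\end{enumerate}
\end{algo}

All agents compute the same values $v_k$, and hence the same coefficients and
the same schedule. Every vector operation acts on each agent's coordinates
separately. No communication is needed.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:r}--\ref{ass:mix} hold, and let $\delta\in(0,1]$.
Consider any first-order method with $n\ge1$ queries, budget $A\ge n$ and width
$\rho>0$. From any initial state, Algorithm~\ref{alg:general} emulates the
method to accuracy $\delta$ in
\[
O\bigl(nA^2\,C(\rho,\delta)\log^2(2A/\delta)\bigr)
\]
time steps.
\end{theorem}

\begin{proof}
\emph{Cost.} In round $k$ we have $\sum_j\sigma_{kj}^{-2}\le A^2/(L^2s)$ and
$h=O(\log(2A/\delta))$. By \eqref{eq:cost} and \eqref{eq:sC}, the round takes
$O(A^2h^2C(\rho,\delta)+nA\tau h/\delta+\tau/\delta^2)$ steps. The first term
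dominates because $n\le A$.

\emph{The parameters used by the agents.} Let $\F_k$ be the history before
round $k$. Define $g_j:=\nabla\eta(\vartheta_j)$ and
\[
x_k:=\theta_*+\sqrt{\rho^2-s}\,\sum_lc_{kl}\xi'_l+\frac1L\sum_{j<k}a_{kj}g_j .
\]
The quantities $c_k$, $a_k$, $s_k$ and $x_k$ are $\F_k$-measurable. Apply
Theorem~\ref{thm:est} to the successive calls of round $k$. Given $\F_k$, their
Gaussian terms are independent and their terms $e$ are martingale differences.
Since $\sum_j(a_{kj}\sigma_{kj}/L)^2=s_k$, we obtain
\begin{equation}\label{eq:played}
\vartheta_k=x_k+\sqrt{s_k}\,Z_k+d_k,
\end{equation}
where $Z_k\sim\Nor(0,I_K)$ is independent of $\F_k$, and the conditional root
mean square of $d_k$ is at most $\sqrt{2s_k}+A\zeta/L$. If there are no calls,
\eqref{eq:played} holds with $d_k=0$. As $\sqrt{s_k}\le\delta G/(4L)$,
\begin{equation}\label{eq:dk}
\rms(d_k)\le(1+\sqrt2)\frac{\delta G}{4L}.
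\end{equation}

\emph{The emulated run.} We build the missing part of the vectors $\xi_l$ from
the noise of the last round. Let $\hat c=c_n/\|c_n\|$, let
$\tilde\xi_0,\dots,\tilde\xi_n$ be new independent standard Gaussian vectors,
and put
\[
\xi''_l:=\tilde\xi_l+\hat c_l\Bigl(Z_n-\sum_{l'}\hat c_{l'}\tilde\xi_{l'}\Bigr).
\]
This replaces the component of $(\tilde\xi_l)_l$ along $\hat c$ by $Z_n$. Given
$\F_n$, the $\xi''_l$ are therefore independent standard Gaussians, and so they
are independent of $\F_n$. Hence the vectors
\[
\xi_l:=\bigl(\sqrt{\rho^2-s}\,\xi'_l+\sqrt s\,\xi''_l\bigr)/\rho
\]
are independent and standard Gaussian. With these $\xi_l$, the vectors $g_j$
above and the agents' values $v_j$, equation \eqref{eq:method} reads
\[
w_k=x_k+\sqrt s\,\sum_lc_{kl}\xi''_l .
\]
In particular $w_n=x_n+\sqrt{s_n}Z_n$. So
$\rms(\vartheta_n-w_n)\le\delta G/L$, by \eqref{eq:played} and \eqref{eq:dk}.

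\emph{Accuracy.} Let $k<n$. The vector $Z_k$ is $\F_n$-measurable, while the
$\xi''_l$ are independent of $\F_n$. Given $\F_k$, the points $w_k$ and
$x_k+\sqrt{s_k}Z_k$ are thus independent, each with distribution
$\Nor(x_k,s_kI_K)$. By Lemma~\ref{lem:poincare} and \eqref{eq:dk},
\[
\rms\bigl(g_k-\nabla\eta(w_k)\bigr)\le L\rms(d_k)+\frac{\sqrt2\,\delta G}4
\le\frac{1+2\sqrt2}4\,\delta G\le\delta G .
\]
The same argument for $\eta$ gives
$\rms(\eta(\vartheta_k)-\eta(w_k))\le\delta G^2/L=\delta/3$.

It remains to compare $v_k$ with $\eta(\vartheta_k)$. Condition on the history
before step~4, and let $f=r-\eta(\vartheta_k)$. Then $|f|\le2$ and
$\|P(\vartheta_k)^uf\|_\infty\le2^{1-\lfloor u/\tau\rfloor}$. From any starting
state, therefore,
\[
\E\Bigl(\sum_{t=1}^{T}f(X_t)\Bigr)^2
\le2T\sum_{u\ge0}4\cdot2^{-\lfloor u/\tau\rfloor}=16\tau T .
\]
With $T\ge64\tau/\delta^2$ this gives
$\rms(v_k-\eta(\vartheta_k))\le\delta/2$, which completes the proof of
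\eqref{eq:accurate}.
\end{proof}

Theorem~\ref{thm:general} transfers guarantees as follows. Suppose that, for a
set of $(\xi_l)$ of probability $1-p$, the method's output has some property
whenever all gradient errors are at most $\delta_0G$ and all value errors are
at most $\delta_0\le1$. Take $\delta=\delta_0\sqrt{p/(2n+1)}$. By Markov's
inequality and a union bound, with probability at least $1-2p$ the agents
finish within distance $\delta_0G/L$ of a point with that property.

\section{A Lower Bound on the Cost of Emulation}

We now show that the random initialization is necessary, and that
Algorithm~\ref{alg:ascent} makes essentially the best use of a narrow one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$,
$N\ge4$, $\tau\ge30$, $B>0$, $0\le\rho\le1/(B\sqrt\tau)$ and $\delta\le c/n$.
There is a family of POMDPs satisfying
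Assumptions~\ref{ass:r}--\ref{ass:mix}, with $N$ agents of one parameter each,
for which the following holds. If an algorithm uses at most $T$ time steps and,
on every member of the family, emulates $n$ steps of gradient ascent from
$\Nor(0,\rho^2I_N)$ to accuracy $\delta$, then
\[
T\ge c\,n^2\min\Bigl\{\frac1{B^2\rho^2},\ \tau N\Bigr\}.
\]
This is so even if the algorithm is centralized, sees the state, and chooses
the controls arbitrarily.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Suppose in addition that $1/N\le B^2\tau\rho^2\le\delta^2$. Then
Theorems~\ref{thm:ascent} and~\ref{thm:lower} show that the worst-case cost of
emulating $n$ gradient steps has order
\[
\Bigl(\frac n{B\rho}\Bigr)^2,
\]
up to a factor $\log^2(2/\delta)$. The case $\rho=0$, $n=1$ shows that
estimating one gradient at a prescribed point, with error at most $cG$, takes
at least $c\tau N$ steps. For large $N$, a whole randomly initialized run is
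thus cheaper than a single gradient.

\section{Conclusion}

Under bounded rewards, bounded likelihood ratios and uniform mixing, agents
that share only a reward can emulate randomly initialized first-order methods
with bounded coefficients. The time required is independent of the numbers of
agents, parameters and states. For gradient ascent with small error, a narrow
initialization and many agents, we determined this time up to a logarithmic
factor.

Several questions remain. We do not know whether the term $\tau/\delta^2$ in
\eqref{eq:C}, or the extra factor $n$ in Theorem~\ref{thm:general}, is
necessary. The argument uses the Gaussian form of the initialization, and it
would be useful to treat other product distributions. Our algorithms also need
$\tau$ and the number of gradient steps in advance. An on-line rule with
constant coefficients would be closer to GPOMDP, and more plausible as a model
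of synaptic learning.

\appendix

\section{A Simple Example of Policy Degradation in Large Teams}\label{app:example}

This example shows that Theorem~\ref{thm:ascent} is false for ordinary
stochastic gradient ascent, even with a Gaussian initialization and an unbiased
gradient estimate.

Each agent has one parameter, has no observation, and selects
$U^i\in\{-1,1\}$ with mean $\frac12\cos\theta^i$. Its likelihood ratio is
$S^i=-U^i\sin\theta^i/(2+U^i\cos\theta^i)$, with variance
$F(\theta^i):=\sin^2\theta^i/(4-\cos^2\theta^i)$. Assumption~\ref{ass:mu} holds
with $B=1$. Initialize $\theta\sim\Nor(0,\rho^2I_N)$, where $\rho>0$ is fixed
and so small that
\[
\E[F(\theta^1)\cos\theta^1]=\rho^2/3+O(\rho^4)
\]
is positive. Put $\bar u=\frac12\E\cos\theta^1$. There are two states, with
rewards $\pm1$, and the next reward is $+1$ exactly when
$\sum_iU^i\ge N\bar u$. Thus $\tau=1$. By the central limit theorem,
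$\E\eta(\theta)\to0$ as $N\to\infty$. An exact gradient step of size $1/L$
cannot decrease $\eta$.

Here GPOMDP with discount factor zero is unbiased. After $T$ steps it returns
$\Delta=\frac1T\sum_{t<T}r(X_{t+1})S_t$. We claim that for every sufficiently
large fixed $T$,
\[
\E\,\eta(\theta+\Delta/L)\longrightarrow-1\qquad\text{as }N\to\infty .
\]
Fix a sequence $\varepsilon\in\{-1,1\}^T$ and let
$D^i=\sum_t\varepsilon_tS^i_t/(LT)$. Given $\theta^i$, this variable has mean
zero, variance $F(\theta^i)/(L^2T)$ and third absolute moment $O(T^{-3/2})$. By
Taylor's theorem, uniformly in $\varepsilon$,
\[
\E\cos(\theta^i+D^i)=2\bar u-\frac{\E[F(\theta^i)\cos\theta^i]}{2L^2T}+O(T^{-3/2}).
\]
This is less than $2\bar u$ when $T$ is large. The pairs $(\theta^i,D^i)$ are
independent and identically distributed, so the law of large numbers applies to
each of the $2^T$ sequences. The observed rewards form one of these sequences.
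With probability tending to one, the team's mean control after the update is
therefore below $\bar u$ by an amount independent of $N$. Hoeffding's
inequality then gives $\eta(\theta+\Delta/L)\to-1$ in probability, which proves
the claim.

By comparison, \eqref{eq:gain} shows that one step of
Algorithm~\ref{alg:ascent} lowers the expected reward by at most $\delta^2/6$,
for every $N$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The proof hides a direction in the rewards. We show that any emulation must
move in that direction, and then apply a standard mutual-information argument.
Put
\[
\tau_0=\lfloor\tau/30\rfloor\ge\tau/60,\qquad c_1=\frac1{600},\qquad
\lambda=\frac{c_1}{24n}.
\]
By taking $c\le c_1^2/192$, we ensure that $\delta\le c_1\lambda/8$.

\paragraph{The family.}
Agent $i$ has no observation and selects $U^i\in\{-1,1\}$ with mean
$m(\theta^i):=\tanh(B\theta^i/2)$. This is a logistic unit with constant input
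$B$, so Assumption~\ref{ass:mu} holds. The members of the family are indexed by
the unit vectors $u\in\{-N^{-1/2},N^{-1/2}\}^N$.

The system alternates between two phases, and starts at the beginning of the
first. The \emph{collecting} phase lasts $\tau_0$ steps and has reward $0$. Its
states record the elapsed time and the sum $\Sigma\in\mathbb Z^N$ of the joint
controls used during the phase. When it ends, the system enters one of two
\emph{paying} states, with rewards $\pm1$. The state $+1$ is chosen with
probability
\[
\tfrac12\bigl(1+\lambda\sin(\langle u,\Sigma\rangle/\sqrt{\tau_0})\bigr).
\]
At each step in a paying state, the system begins a new collecting phase with
probability $1/(2\tau_0)$, and otherwise stays where it is. A paying phase has
mean length $2\tau_0$, so
\begin{equation}\label{eq:hard}
\eta(\theta)=\tfrac23\lambda\,\E_\theta\sin\bigl(\langle u,\Sigma\rangle/\sqrt{\tau_0}\bigr).
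\end{equation}

We check Assumption~\ref{ass:mix} for any value of $\lambda$ in $[0,1/2]$. From
a collecting state, the probability of being in state $+1$ after $2\tau_0$
steps is at least $\frac14(1-\frac1{2\tau_0})^{2\tau_0}\ge\frac1{16}$. From a
paying state, the system may leave within $\tau_0$ steps, collect, enter $+1$,
and remain there until time $2\tau_0$. This has probability at least
$(1-e^{-1/2})\cdot\frac14\cdot\frac12\ge\frac1{21}$. So the rows of
$P^{2\tau_0}$ are within total variation distance $20/21$. As
$(20/21)^{15}<1/2$ and $\tau\ge30\tau_0$, the assumption holds.

Apply Proposition~\ref{prop:curv} to the system with $\lambda=1/2$. Since
\eqref{eq:hard} is linear in $\lambda$, for our value of $\lambda$ we obtain
\begin{equation}\label{eq:scaled}
\|\nabla\eta\|\le2\lambda G,\qquad\|\nabla^2\eta\|_F\le2\lambda L .
\end{equation}

\begin{lemma}\label{lem:slope}
For $w_0\sim\Nor(0,\rho^2I_N)$, we have
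$\E\langle u,\nabla\eta(w_0)\rangle\ge c_1\lambda G$.
\end{lemma}

\begin{proof}
By symmetry we may suppose that all coordinates of $u$ are positive. Let
$\omega=(N\tau_0)^{-1/2}\le1/2$. Define
$\phi(x)=\E e^{\mathrm i\omega\Sigma^1}$, where the first agent's parameter is
drawn from $\Nor(x,\rho^2)$. By independence of the agents,
\[
\E\eta(w_0+yu)=\tfrac23\lambda\operatorname{Im}\bigl[\phi(y/\sqrt N)^N\bigr].
\]
The number $\phi(0)$ is real by symmetry, so differentiation at $y=0$ gives
\begin{equation}\label{eq:slope}
\E\langle u,\nabla\eta(w_0)\rangle
=\tfrac23\lambda\sqrt N\,\phi(0)^{N-1}\operatorname{Im}\phi'(0).
\end{equation}
Take $x=0$ and write $m=m(\theta^1)$. Then $\E m^2\le B^2\rho^2/4\le1/(4\tau)$,
and so $\E(\Sigma^1)^2\le\tau_0+\tau_0^2\E m^2\le2\tau_0$. Since
$\cos z\ge1-z^2/2$, it follows that $\phi(0)\ge1-1/N$. Hence
$\phi(0)^{N-1}\ge1/e$.

Given $\theta^1$, the expectation of $e^{\mathrm i\omega\Sigma^1}$ is
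$(\cos\omega+\mathrm im\sin\omega)^{\tau_0}$, and the derivative of $m$ is
$\frac B2(1-m^2)$. Let $\tilde\Sigma$ be the sum of the agent's first
$\tau_0-1$ controls, so that $\E\tilde\Sigma^2\le2\tau_0$ as well. Then
\[
\operatorname{Im}\phi'(0)
=\tfrac B2\tau_0\sin\omega\;\E\bigl[(1-m^2)\cos(\omega\tilde\Sigma)\bigr]
\ge\tfrac B2\tau_0\sin\omega\,\bigl(1-\E m^2-1/N\bigr)
\ge\tfrac B4\tau_0\sin\omega .
\]
As $\sin\omega\ge0.9\,\omega$, the right side of \eqref{eq:slope} is at least
$(0.15/e)\lambda B\sqrt{\tau_0}\ge c_1\lambda G$.
\end{proof}

\paragraph{An emulation moves along $u$.}
Fix $u$, and let the output $\hat\theta$ be coupled with a $\delta$-accurate
run. By \eqref{eq:scaled}, for all $k\le n$,
\[
\rms(w_k-w_0)\le\frac{n(2\lambda+\delta)G}L\le\frac{c_1G}{8L},
\qquad
\rms\bigl(\nabla\eta(w_k)-\nabla\eta(w_0)\bigr)\le\frac{c_1\lambda G}4 .
\]
Using Lemma~\ref{lem:slope}, $\E\langle u,w_0\rangle=0$ and
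$\delta\le c_1\lambda/8$, we find
\begin{equation}\label{eq:move}
\E\langle u,\hat\theta\rangle
\ge\frac{nG}L\Bigl(\frac34c_1\lambda-\delta\Bigr)-\frac{\delta G}L
\ge\frac{c_1\lambda nG}{2L}=\frac{c_1^2G}{48L}.
\end{equation}
Also
\begin{equation}\label{eq:size}
\rms(\hat\theta)\le\rho\sqrt N+G/L .
\end{equation}

\paragraph{The rewards reveal little about $u$.}
Now draw $u$ uniformly, and let $I$ be the mutual information between $u$ and
$\hat\theta$. Compare the law of the entire interaction with its law when
$\lambda=0$. The transition probabilities differ only at the ends of collecting
phases, and there are at most $T/\tau_0$ of these. A sign with mean at most
$\lambda$ in absolute value has relative entropy at most $\lambda^2$ with
respect to a fair sign. The chain rule and the data-processing inequality give
\begin{equation}\label{eq:info}
I\le\lambda^2T/\tau_0 .
\end{equation}

The coordinates of $u$ are independent, so $I\ge\sum_iI(u_i;\hat\theta)$. By
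Pinsker's inequality,
$I(u_i;\hat\theta)\ge\frac N2\E\bigl(\E[u_i\mid\hat\theta]\bigr)^2$. Therefore
$\rms(\E[u\mid\hat\theta])\le\sqrt{2I/N}$. By \eqref{eq:move},
\eqref{eq:size} and Cauchy--Schwarz,
\[
\frac{c_1^2G}{48L}\le\E\bigl\langle\E[u\mid\hat\theta],\hat\theta\bigr\rangle
\le\sqrt{2I}\,\Bigl(\rho+\frac G{L\sqrt N}\Bigr).
\]
Since $L/G=12B\sqrt\tau$, combining this with \eqref{eq:info} yields
\[
T\ge\frac{\tau_0}{2\lambda^2}\Bigl(\frac{c_1^2}{48}\Bigr)^2
\frac1{\bigl(12B\rho\sqrt\tau+N^{-1/2}\bigr)^2}
\ge c\,n^2\min\Bigl\{\frac1{B^2\rho^2},\ \tau N\Bigr\}
\]
for a sufficiently small absolute constant $c$. \qed

\begin{thebibliography}{99}

\bibitem[{arXiv:2612.06907}(2026)]{trace26}
arXiv:2612.06907 (2026). Revisiting the dimension dependence of zeroth-order
optimization under Hessian trace-norm conditions. Preprint.

\bibitem[Bartlett and Baxter(1999)]{bb99}
Bartlett, P.~L., and Baxter, J. (1999). Hebbian synaptic modifications in
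spiking neurons that learn. Technical report, Australian National University.

\bibitem[Baxter and Bartlett(2001)]{bb01}
Baxter, J., and Bartlett, P.~L. (2001). Infinite-horizon policy-gradient
estimation. \emph{Journal of Artificial Intelligence Research}, 15, 319--350.

\bibitem[Baxter et~al.(2001)]{bbw01}
Baxter, J., Bartlett, P.~L., and Weaver, L. (2001). Experiments with
infinite-horizon, policy-gradient estimation. \emph{Journal of Artificial
Intelligence Research}, 15, 351--381.

\bibitem[Boucheron et~al.(2013)]{blm13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Ding et~al.(2022)]{ding22}
Ding, D., Wei, C.-Y., Zhang, K., and Jovanovi\'c, M.~R. (2022). Independent
policy gradient for large-scale Markov potential games: Sharper rates, function
approximation, and game-agnostic convergence. arXiv:2202.04129.

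\bibitem[Duchi et~al.(2015)]{duchi15}
Duchi, J.~C., Jordan, M.~I., Wainwright, M.~J., and Wibisono, A. (2015).
Optimal rates for zero-order convex optimization: The power of two function
evaluations. \emph{IEEE Transactions on Information Theory}, 61, 2788--2806.

\bibitem[Glynn(1990)]{glynn90}
Glynn, P.~W. (1990). Likelihood ratio gradient estimation for stochastic
systems. \emph{Communications of the ACM}, 33(10), 75--84.

\bibitem[Iwakiri et~al.(2022)]{iwakiri22}
Iwakiri, H., Wang, Y., Ito, S., and Takeda, A. (2022). Single loop Gaussian
homotopy method for non-convex optimization. In \emph{Advances in Neural
Information Processing Systems}, 35.

\bibitem[Kuba et~al.(2021)]{kuba21}
Kuba, J.~G., et~al. (2021). Settling the variance of multi-agent policy
gradients. In \emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Lehec(2013)]{lehec13}
Lehec, J. (2013). Representation formula for the entropy and functional
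inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, 49, 885--899.

\bibitem[Leonardos et~al.(2021)]{leonardos21}
Leonardos, S., Overman, W., Panageas, I., and Piliouras, G. (2021). Global
convergence of multi-agent policy gradient in Markov potential games.
arXiv:2106.01969.

\bibitem[Liu et~al.(2022)]{liu22}
Liu, C., Zhu, L., and Belkin, M. (2022). Loss landscapes and optimization in
over-parameterized non-linear systems and neural networks. \emph{Applied and
Computational Harmonic Analysis}, 59, 85--116.

\bibitem[Malladi et~al.(2023)]{malladi23}
Malladi, S., et~al. (2023). Fine-tuning language models with just forward
passes. In \emph{Advances in Neural Information Processing Systems}, 36.

\bibitem[Mania et~al.(2017)]{mania17}
Mania, H., et~al. (2017). Perturbed iterate analysis for asynchronous
stochastic optimization. \emph{SIAM Journal on Optimization}, 27, 2202--2229.

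\bibitem[Nesterov and Spokoiny(2017)]{nesterov17}
Nesterov, Y., and Spokoiny, V. (2017). Random gradient-free minimization of
convex functions. \emph{Foundations of Computational Mathematics}, 17,
527--566.

\bibitem[Peshkin et~al.(2000)]{peshkin00}
Peshkin, L., Kim, K.-E., Meuleau, N., and Kaelbling, L.~P. (2000). Learning to
cooperate via policy search. In \emph{Proceedings of the Sixteenth Conference
on Uncertainty in Artificial Intelligence}.

\bibitem[Song et~al.(2021)]{song21}
Song, Z., Mei, S., and Bai, Y. (2021). When can we learn general-sum Markov
games with a large number of players sample-efficiently? arXiv:2110.04184.

\bibitem[Talagrand(1996)]{talagrand96}
Talagrand, M. (1996). Transportation cost for Gaussian and other product
measures. \emph{Geometric and Functional Analysis}, 6, 587--600.

\bibitem[Villani(2009)]{villani09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

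\bibitem[Werfel et~al.(2005)]{werfel05}
Werfel, J., Xie, X., and Seung, H.~S. (2005). Learning curves for stochastic
gradient descent in linear feedforward networks. \emph{Neural Computation}, 17,
2699--2718.

\bibitem[Williams(1992)]{williams92}
Williams, R.~J. (1992). Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 8, 229--256.

\bibitem[Yang and Liu(2026)]{yang26}
Yang, S., and Liu, Y. (2026). Descent-guided policy gradient for scalable
cooperative multi-agent learning. arXiv:2602.20078.

\bibitem[Yue et~al.(2023)]{yue23}
Yue, P., Yang, L., Fang, C., and Lin, Z. (2023). Zeroth-order optimization with
weak dimension dependency. arXiv:2307.05753.

\end{thebibliography}

\end{document}
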